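# Near-minimax number of training failures in constrained reinforcement learning for finite terminating systems

Claude

*Autonomous unpublished manuscript*

**Abstract** A controller trained on a physical system pays for every episode that ends in failure. We determine, up to logarithmic factors, how many such episodes are needed to maximize a discounted return subject to a bound $\eta$ on the undiscounted probability of failure. The system is an unknown Markov decision process with $S$ states, $A$ actions and rewards in $[0,1]$. Every episode is assumed to end with probability one, but no bound on its length is assumed. Our algorithm fails at most $O(SA\varepsilon^{-2}\ln^9(2SA/(\varepsilon\delta)))$ times. If the constraint can be met, then with probability $1-\delta$ it returns a policy whose failure probability is at most $(1+\varepsilon)\eta$ and whose normalized return is within $\varepsilon$ of the constrained optimum. The bound does not involve $\eta$, the discount factor or the episode length, even through logarithms. For $A\ge2$, $\eta\le1/2$, $\varepsilon\le1/10$ and $\delta\le1/4$, every algorithm needs $\Omega(SA/\varepsilon^2)$ failures and $\Omega(SA/(\eta\varepsilon^2))$ episodes in expectation on some instance. Our algorithm matches both bounds at once, up to logarithmic factors. The results are statistical and make no claim about computation time.

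**Keywords** constrained reinforcement learning, probability of failure, constraint violations during training, sampling efficiency, minimax bounds

## 1 Introduction

The constrained Markov decision process [1] is a standard model for vehicles, robots and other cyber-physical systems that must perform well without breaking down. Liu and Jia [2] study a form of it in which a violation ends the episode. A discounted return is maximized while the undiscounted probability of a violation is kept below $\eta$; see also [3, 4]. In their experiments, a sampling rule based on optimal computing budget allocation reaches good returns with far fewer violations during training than the baselines. On a physical platform each violation is a crash, so this count can matter more than the number of samples. We ask how small it can be.

The question has three difficulties. First, $\eta$ may be tiny, so the tolerance must be relative to $\eta$, and the number of episodes grows as $1/\eta$. Second, failure is not discounted. An arbitrarily small hazard matters if the episode is long enough, so the problem has no effective horizon. Third, a critic is usually evaluated on the samples from which it was computed, and the standard way to control this dependence adds a term of order $S^2A$.

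Existing theory for constrained learning mostly counts episodes, transitions, or the accumulated excess over the threshold [5–8]. These bounds are polynomial in the horizon and quadratic in the inverse of an additive tolerance. With tolerance $\varepsilon\eta$ they call for order $(\varepsilon\eta)^{-2}$ samples, and that many episodes produce order $\eta^{-1}\varepsilon^{-2}$ failures even at failure rate $\eta$. Castellano et al. [9] bound the exposure to failures itself, with a focus on almost-sure safety.

The closest techniques come from unconstrained learning. Optimistic algorithms have regret of order $\sqrt{SAK}+S^2A$ in $K$ episodes, up to logarithms of $K$ and the horizon [10]. Variance-dependent [11] and stochastic shortest path [12] versions are known. In our problem these logarithms would depend on $\eta$ and on the unbounded episode length. The logarithm of the horizon is removed in [13, 14], at the price of a much larger dependence on $S$. The $S^2A$ term is removed in [15] for stage-dependent transitions, with polynomial dependence on the horizon. Most of these works treat a fixed deadline, so they are not formally comparable with our model.

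In this work, we attach to each state-action pair a *price*. Roughly, it is the smallest probability of losing the episode before that state is reached again. If a critic satisfies the true Bellman inequalities, its Bellman residual at a pair is at most the price. Conversely, sampling a pair $n$ times costs $n$ times its price. Hence only logarithmically many scales of the sample count matter, however long the episodes are and however small $\eta$ is. We maintain the Bellman inequalities by checking every critic against reusable samples.

Critics that satisfy the Bellman inequalities were used with a generative model in [16]. Our checking tool builds on description-length arguments [17], lazy model updates [18] and coin betting [19]; see [20] for recent progress on sample reuse. The random clock that handles the discount factor is a device from [21].

Our contributions, all for finite systems whose episodes end with probability one, are the following.

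- We give an algorithm that solves the problem of [2] to accuracy $\varepsilon$ with at most $SA\varepsilon^{-2}$ failures, up to logarithms of $S$, $A$, $1/\varepsilon$ and $1/\delta$ only (Theorem 2). The accuracy is relative for the risk and additive for the normalized return. The algorithm needs no generative model and no safe initial policy. If the constraint cannot be met, it returns a policy within a factor $1+\varepsilon$ of the safest one.
- We prove that, for $A\ge2$, $\eta\le1/2$, $\varepsilon\le1/10$ and $\delta\le1/4$, its numbers of failures and of episodes are both optimal up to those logarithms (Theorem 3). In the minimax sense, few failures and few episodes are therefore not competing goals.
- We show that the number of transitions admits no such bound, and that the termination assumption cannot simply be dropped.

Section 2 states the model and two probabilistic tools. Section 3 presents and analyzes the algorithm. Section 4 gives the lower bounds, and Section 5 concludes.

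## 2 Preliminaries

### 2.1 Constrained reinforcement learning

The system has a state space $\mathcal S$ of size $S$ and an action space $\mathcal A$ of size $A$. An episode starts from $s_0\sim d_0$. Action $a$ in state $s$ produces a reward in $[0,1]$ and a successor in $\mathcal S\cup\{\mathsf{fail},\mathsf{stop},\mathsf{goal}\}$, with a joint law that depends only on $(s,a)$. The last three successors end the episode. After the end we put $r_t=1$ if $\mathsf{goal}$ was reached, and $r_t=0$ otherwise.

Policies may be randomized and history-dependent. For $\gamma\in(0,1)$, define

$$
R(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t,\qquad C(\pi)=\Pr\nolimits_\pi(\text{the episode ends in }\mathsf{fail}),\qquad C^*=\inf_\pi C(\pi).
\tag{1}
$$

For $\eta\in(0,1]$, the problem is

$$
\max_\pi\ R(\pi)\qquad\text{s.t.}\quad C(\pi)\le\eta .
\tag{2}
$$

This is problem (3) of [2] with the return normalized to $[0,1]$. The learner knows $\mathcal S,\mathcal A,\gamma,\eta$ and obtains data only by playing episodes. A *failure* is a training episode that ends in $\mathsf{fail}$.

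**Assumption 1.** From every state and under every policy, the episode ends with probability one.

The assumption is qualitative. For example, it holds if each step has some positive probability, however small, of ending the episode. It is in force throughout Section 3.

Fix $\varepsilon,\delta\in(0,1)$, and put

$$
\theta=\varepsilon/200,\qquad \ell=\lceil c_0\ln(SA/(\theta\delta))\rceil .
$$

Call a quantity *polynomial* if it is bounded by a fixed polynomial in $S,A,1/\theta,1/\delta,\ell$. We take the absolute constant $c_0$ so large that each of the finitely many polynomial quantities below is at most $2^\ell$. An event holds *with high probability* if its complement has probability at most a polynomial quantity times $e^{-\ell}$. The sum of these exceptional probabilities is then at most $\delta$.

For a measure $\nu$ and a function $f$, we write $\nu f=\sum_y\nu(y)f(y)$.

### 2.2 Concentration and reuse of samples

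**Lemma 1.** Let $Y_k\in[0,1]$ be adapted, with conditional means $p_k$, and let $u\in(0,1]$. With probability at least $1-2e^{-\ell}$, for all $n$,

$$
\Big|\sum_{k\le n}(Y_k-p_k)\Big|\le u\sum_{k\le n}p_k+\ell/u .
$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp(\pm u\sum(Y_k-p_k)-u^2\sum p_k)$ are supermartingales. Apply Ville's maximal inequality. ∎

For $u=1/2$ this gives

$$
\sum p_k\le2\sum Y_k+4\ell,\qquad \sum Y_k\le\tfrac32\sum p_k+2\ell .
\tag{3}
$$

The second tool estimates the masses of adaptively chosen sets. It is proved in Appendix A.

**Lemma 2.** Let $P$ be a distribution on $D$ points, and let $\mu=nP$ and $\Lambda=1000\ell^2$. Let $v\ge100\ell$ and $Q\ge1$ be integers with $40\ell D^2v^2+10Q\le2^\ell$. There is a deterministic procedure that holds $\ell$ independent batches of $n$ samples from $P$ and answers sets $F_1,\dots,F_Q$ one at a time, with the following guarantee.

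Suppose each $F_t$ is a function of the earlier answers and of random variables independent of the batches. Then, with probability at least $1-16\ell Qe^{-\ell}$,

$$
|\mathrm{ans}(F_t)-\mu(F_t)|\le\Lambda\sqrt v
$$

for every $t$ such that $\mu(F_1),\dots,\mu(F_t)\le v$.

On arbitrary data the procedure halts and uses only the samples that lie in queried sets. It answers $0$ as long as there are no such samples.

## 3 Methodology

### 3.1 A stationary cost problem and the price of a sample

The return is discounted and the risk is not, so a good policy may depend on time. We replace time by a random clock whose number of positions does not depend on $\gamma$. Put

$$
\beta=\min\{\gamma,1-\theta^2\},\qquad \rho=\frac{1-\gamma}{1-\beta},\qquad J=\lceil\theta^{-2}\ln(1/\theta)\rceil .
$$

At each step the learner draws an independent *tick* $\chi\sim\mathrm{Bernoulli}(\rho)$ and a bit $\hat r\sim\mathrm{Bernoulli}(r_t)$. The *outcome* of the step is $y=(s',\chi,\hat r)$, where $s'$ is the successor. Outcomes form a set $\mathcal Y$ of size $D=4(S+3)$.

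The *clocked state* is $x=(s,j)\in\mathcal X=\mathcal S\times\{0,\dots,J\}$, with $j=0$ initially. It moves to $x^+=(s',j')$, where $j'=\min\{j+\chi,J\}$. A policy that uses the clock is a randomized policy of the original system. Define the shortfall of a step by

$$
u(x,y)=(\beta^j-\beta^{j'})(1-\hat r)+(\beta^{j'}-\beta^J)\,\mathbf 1\{s'\in\{\mathsf{fail},\mathsf{stop}\}\}.
$$

The total shortfall of an episode lies in $[0,1]$. Let $U(\pi)$ be its expectation.

**Lemma 3.** Every policy satisfies $|1-R(\pi)-U(\pi)|\le4\theta$.

*Proof.* Let the clock continue after the episode ends, and let $o_t$ be the number of ticks before step $t$. Since $\rho(1-\beta)=1-\gamma$,

$$
U(\pi)=(1-\gamma)\,\mathbb E\sum_t\beta^{o_t}\mathbf 1\{o_t<J\}(1-r_t).
$$

Removing the indicator changes this by at most $\beta^J\le\theta$.

The variable $\beta^\chi$ has mean $\gamma$, second moment at most $\gamma$, and variance $\sigma^2=(1-\rho)(1-\gamma)(1-\beta)\le(1-\gamma)\theta^2$. Thus $\beta^{o_t}$ has mean $\gamma^t$ and variance at most $t\sigma^2\gamma^{t-1}$. By the Cauchy–Schwarz inequality,

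$$
(1-\gamma)\sum_t\mathbb E|\beta^{o_t}-\gamma^t|\le(1-\gamma)\,\sigma\,(1-\sqrt\gamma)^{-3/2}\le3\theta .
$$

Since $1-R(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^t(1-r_t)$, the claim follows. ∎

Now fix a multiplier $\lambda>0$, and define

$$
c(x,y)=\frac{\mathbf 1\{s'=\mathsf{fail}\}+\lambda u(x,y)}{1+\lambda},\qquad V(\pi)=\frac{C(\pi)+\lambda U(\pi)}{1+\lambda},\qquad V^*=\inf_\pi V(\pi).
$$

Thus $V(\pi)$ is the expected total cost of an episode.

We *mark* every failed episode, and we mark any other episode independently with probability $(\lambda+\eta)/(1+\lambda)$. The total cost of a trajectory is at most its conditional probability of being marked. The probability $q(\pi)$ of a mark satisfies

$$
q(\pi)\ge\max\{V(\pi),\eta\},\qquad (1+\lambda)q(\pi)\le C(\pi)+\lambda+\eta .
\tag{4}
$$

A *run* of $\pi$ plays episodes until the first marked one. It contains at most one failure and has $1/q(\pi)$ episodes in expectation.

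The *type* of $((s,j),a)$ is $i=(s,a,\mathbf 1\{j=J\})$. There are $2SA$ types. Let $P_i$ be the outcome law of type $i$, and let $d^\pi(x,a)$ be the expected number of uses of $(x,a)$ in an episode.

Start at $x$ with action $a$ and continue with any policy. The **price** $m_i$ is the infimum of the probability that the episode never revisits $x$ and is marked. It depends only on the type $i$ of $(x,a)$. Indeed, for every $j<J$, revisiting $(s,j)$ means revisiting $s$ before any tick.

A *critic* is a function $L:\mathcal X\to[0,1]$, extended by zero to terminal states. Its temporal difference and its residual are

$$
g_x(y)=c(x,y)+L(x^+)-L(x)\in[-1,2],\qquad \xi(x,a)=P_ig_x .
$$

Call $L$ *valid* if $\xi(x,a)\ge0$ for all $(x,a)$.

**Lemma 4.** Let $\pi$ be any policy, and let $i$ denote the type of $(x,a)$.

(a) $d^\pi(x,a)\,m_i\le q(\pi)$. Hence, if $m_i>0$, a run uses type $i$ at most $J/m_i$ times in expectation.

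(b) If $L$ is valid, then $g_x\le1-L(x)$, $\ \xi(x,a)\le m_i$ and $P_i|g_x|\le2m_i$.

(c) If $L$ is valid, then

$$
V(\pi)-V^*\le\sum_{x,a}d^\pi(x,a)\xi(x,a),\qquad \sum_{x,a}d^\pi(x,a)P_ig_x^2\le q(\pi).
$$

Moreover, at any step of a run, the conditional expected sum of the residuals from that step to the end of the run is at most $1$.

*Proof.* (a) At each use of $(x,a)$, the conditional probability that this is the last visit to $x$ and the episode is marked is at least $m_i$. These events are disjoint, which gives the inequality. Sum over the at most $J$ clock positions of a type and apply Wald's identity.

(b) Let $\Psi_t$ be the cost paid before step $t$ plus $L(x_t)$. Its increments are the temporal differences, so it is a bounded nonnegative submartingale under every policy.

Condition on the first outcome $y$ from $(x,a)$. Running to the end of the episode gives $c(x,y)+L(x^+)\le1$. Now stop instead at the first return to $x$ or at the end. An excursion that returns has zero cost, because it neither moves the clock nor ends the episode. Hence, for every continuation policy,

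$$
g_x(y)\le\Pr(\text{no return to }x\text{, and a mark}\mid y).
$$

Averaging and taking the infimum gives $P_i(g_x)_+\le m_i$. The remaining claims follow from $0\le P_ig_x\le P_i(g_x)_+$.

(c) Optional stopping gives $V(\pi)-d_0L=\sum d^\pi\xi\ge0$ for every policy. So $V^*\ge d_0L$, which proves the first inequality.

Next, $\mathbb E[\Psi_{t+1}^2-\Psi_t^2\mid\text{past}]=P_ig_x^2+2\Psi_t\xi\ge P_ig_x^2$. The final value of $\Psi$ is the total cost, which lies in $[0,1]$. Thus $\sum d^\pi P_ig_x^2\le V(\pi)\le q(\pi)$.

Finally, the expected remaining residuals of an episode are at most its expected remaining cost, and hence at most its conditional probability of a mark. The rest of a run contains exactly one mark. ∎

### 3.2 Learning with few failures

We use the following constants, all of which are polynomial apart from $\alpha$, whose inverse is:

$$
\alpha=\frac\theta{|\mathcal X|},\qquad M_0=\frac{32\ell}{\alpha^2},\qquad B=\frac{17\ell\Lambda^2}{\theta},\qquad K=\Big\lceil\frac{1416\,SAB\ell^3}{\theta}\Big\rceil .
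$$

Let $M$ be the least power of two with $M\ge2DM_0$.

**Data.** Learning takes $K$ rounds. Each round fixes a policy and performs two independent runs of it. For every type, the outcomes seen in first runs form its *first list*, and those seen in second runs form its *second list*. Two lists are needed because an outcome affects which states are visited next, and hence the sample sizes and the critic. We compute sample sizes from the first runs only, and check critics on the second lists.

Let $N_{k,i}$ be the number of uses of type $i$ in the first run of round $k$. A power of two $n\ge1$ is *unlocked* for type $i$ once

$$
\sum_k\min\{1,N_{k,i}/n\}\ge10\ell^2,
\tag{5}
$$

where the sum is over completed rounds. The current size $n_i$ is the largest unlocked power of two, or $0$ if there is none.

For a pair $(i,n)$, an outcome is *frequent* if it occurs at least $M_0$ times among the first $n$ entries of the first list. Otherwise it is *rare*.

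When $(i,n)$ is first used, we create one copy of the procedure of Lemma 2 for each power of two $v\in[100\ell,M]$. There are at most $\ell$ copies, and they keep their state across rounds. Their batches are disjoint blocks of positions $\ell^2n+1,\dots,2\ell^2n$ of the second list. Positions not yet observed are left empty.

To estimate the mass of a set $F$ of rare outcomes, first ask the copy with $v=M$. Halve $v$ and ask again as long as $v\ge200\ell$ and $\mathrm{ans}(F)+\Lambda\sqrt v\le v/2$. The last answer defines the interval

$$
I(F)=[\mathrm{ans}(F)-\Lambda\sqrt v,\ \mathrm{ans}(F)+\Lambda\sqrt v].
$$

**Planning.** The model consists of nonnegative measures $\nu_i$ on $\mathcal Y$ that estimate $n_iP_i$. Define

$$
\psi(z)=z-\theta z^2-\alpha|z|,\qquad G_{x,a}(L)=\nu_i\,\psi(g_x)-B .
$$

On $[-1,2]$ the function $\psi$ is increasing and $2$-Lipschitz, with $|\psi(z)|\le\min\{2,\tfrac54|z|\}$.

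Let $\omega=(1+2\max_i\nu_i(\mathcal Y))^{-1}$. The map that replaces each $L(x)$ by $L(x)+\omega\min_aG_{x,a}(L)$, clipped to $[0,1]$, is continuous and monotone. Its iterates from $L=0$ therefore increase to a fixed point. This fixed point satisfies

$$
L(x)>0\ \Rightarrow\ \min_aG_{x,a}(L)\ge0,\qquad L(x)<1\ \Rightarrow\ \min_aG_{x,a}(L)\le0 .
\tag{6}
$$

For $f:\mathcal Y\to[-2,2]$, the *digit sets* of $f$ are the sets $F_p^\pm$, $p=-1,\dots,\log_2M$. Here $F_p^\pm$ consists of the rare $y$ such that $\pm f(y)>0$ and the binary digit of $|f(y)|$ of weight $2^{-p}$ is $1$. There are at most $2\ell$ digit sets.

**Algorithm 1** Planning with a checked model.

1. If $n_i=0$, set $\nu_i=0$. Otherwise, let $\nu_i$ be zero on rare outcomes. On frequent outcomes, let it equal the counts in the first $n_i$ entries of the first list.
2. Compute the critic $L$ of (6).
3. For each $(x,a)$ with $n_i\ge1$ and each digit set $F$ of $\psi(g_x)$, obtain $I(F)$. If $\nu_i(F)$ is at distance more than $1$ from $I(F)$, correct $\nu_i$ and return to step 2. The correction projects the rare part of $\nu_i$, in Euclidean norm, onto the nonnegative measures of total mass at most $M$ whose mass on $F$ lies in $I(F)$.
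4. Return $L$ and a policy $\pi(x)\in\arg\min_aG_{x,a}(L)$.

The algorithm aborts if a projection is onto an empty set or if some type needs more than $DM^2$ corrections.

**Algorithm 2** Learning for a fixed multiplier $\lambda$.

1. For $k=1,\dots,K$, compute the sizes by (5), obtain $(L_k,\pi_k)$ from Algorithm 1, and perform two runs of $\pi_k$. If Algorithm 1 aborts, stop and return any policy.
2. Return the mixture $\pi_\lambda$ that picks one episode of the first runs uniformly and follows the policy used in it.

Each copy of the procedure receives at most $Q=2\ell JK(1+2SADM^2)$ queries. This is polynomial, so Lemma 2 applies.

**Lemma 5.** With high probability Algorithm 2 never aborts, every critic it uses is valid, and in every round

$$
\xi(x,a)\le2\theta P_ig_x^2+2\alpha P_i|g_x|+2B/n_i\qquad\text{for all }x\text{ and }a=\pi(x),
\tag{7}
$$

where $2B/0=\infty$.

*Proof.* We may regard all lists as infinite i.i.d. sequences drawn in advance and revealed as they are used. For a pair $(i,n)$, write $\mu=nP_i$.

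*Step 1: the first lists.* Apply Lemma 1 with $u=\alpha/4$ to each type and outcome. With high probability, for all $n$, the count of $y$ in the first $n$ entries differs from $\mu(y)$ by at most $\alpha\mu(y)/4+\alpha M_0/8$. Consequently, a frequent outcome has $\mu(y)\ge M_0/2$, and its count is within $\alpha\mu(y)/2$ of $\mu(y)$. A rare outcome has $\mu(y)\le2M_0$, so the rare outcomes have total mass at most $M$.

*Step 2: the second lists.* Infinitely many sizes are possible, but few of them matter. Call $n$ *critical* for $i$ if $nP_i(y)\in[e^{-\ell},2M_0]$ for some $y$. This is a deterministic set of at most $4\ell D$ powers of two.

With high probability, for all $i$ and all $y$ with $P_i(y)>0$, the outcome $y$ is absent from the first $2\ell^2e^{-\ell}/P_i(y)$ positions of the second list. For a noncritical $n$, every rare outcome has $\mu(y)<e^{-\ell}$, and so it is absent from all batches of $(i,n)$. All answers are then $0$. They are accurate because $De^{-\ell}\le1$.

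For a critical $n$, consider $\min\{1,N_{k,i}/n\}$ and the same quantity for the second run. They have the same conditional mean $p_k$. By (3), with high probability, (5) implies $\sum p_k\ge6\ell^2$, which in turn implies that the second-run sum is at least $2\ell^2$. So all batch positions have been observed by the time $n$ is unlocked.

Now consider an idealized algorithm that fills every batch from the infinite lists, whether or not the entries have been observed. It makes no use of the trajectories of the second runs. Its queries to a given copy are functions of that copy's earlier answers and of variables independent of that copy's batches. These variables are the first lists, the initial states and marking coins of the first runs, and the other blocks of the second lists. Hence the conclusion of Lemma 2 holds, with high probability, for all copies at all critical sizes of the idealized algorithm.

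On the preceding events, induction over the rounds shows that the real and idealized algorithms coincide. At critical sizes they have the same batches, and at other sizes neither sees a rare outcome.

A query at $v=M$ satisfies $\mu(F)\le v$ by Step 1. If it is answered accurately and passed on, then $\mu(F)\le v/2$. By induction over all queries, every answer is accurate, so $\mu(F)\in I(F)$. At the final scale, either $v<200\ell$ or $\mu(F)+2\Lambda\sqrt v>v/2$. In both cases

$$
v\le4\mu(F)+16\Lambda^2 .
\tag{8}
$$

*Step 3: the model.* Every projection is onto a convex set that contains the rare part of $\mu$, and it moves $\nu_i$ by more than $D^{-1/2}$. The squared distance between the rare parts starts at no more than $M^2$ and falls by more than $1/D$ at each correction. Thus the algorithm does not abort.

When step 4 of Algorithm 1 is reached, (8) shows that every tested digit set satisfies

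$$
|\nu_i(F)-\mu(F)|\le4\Lambda\sqrt{\mu(F)}+9\Lambda^2 .
$$

Let $f=\psi(g_x)$. On rare outcomes, $f$ differs from its digit expansion by at most $1/M$, and $\sum_{p,\pm}4^{-p}\mathbf 1_{F^\pm_p}\le f^2$. Also

$$
2^{-p}\cdot4\Lambda\sqrt{\mu(F)}\le\tfrac\theta2\,4^{-p}\mu(F)+8\Lambda^2/\theta .
$$

Summing over the digit sets and adding the frequent outcomes gives

$$
|\nu_if-\mu f|\le\tfrac\theta2\mu f^2+\tfrac\alpha2\mu|f|+\frac{16\ell\Lambda^2}\theta+72\Lambda^2+2\le\mu(\theta g_x^2+\alpha|g_x|)+B .
$$

Therefore, whenever $n_i\ge1$,

$$
n_i\big(\xi(x,a)-2\theta P_ig_x^2-2\alpha P_i|g_x|\big)-2B\ \le\ G_{x,a}(L)\ \le\ n_i\,\xi(x,a).
\tag{9}
$$

*Step 4: the critic.* If $L(x)=0$, then $g_x\ge0$. If $L(x)>0$, then (6) gives $G_{x,a}\ge0$ for all $a$. This forces $n_i\ge1$, and (9) gives $\xi(x,a)\ge0$. So $L$ is valid.

If $L(x)<1$, then (7) follows from (6) and (9), and it is trivial when $n_i=0$. If $L(x)=1$, then $\xi(x,a)\le0$ by Lemma 4(b). This completes the proof. ∎

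### 3.3 Analysis of the number of failures

**Theorem 1.** Under Assumption 1, Algorithm 2 has at most $2K$ failures and plays at most $2K/\eta$ episodes in expectation. With high probability, for every policy $\pi'$,

$$
C(\pi_\lambda)+\lambda U(\pi_\lambda)\le C(\pi')+\lambda U(\pi')+30\theta\,\big(C(\pi_\lambda)+\lambda+\eta\big).
\tag{10}
$$

*Proof.* The two counts follow from the definition of a run and (4). Put

$$
\Delta_k=\frac{V(\pi_k)-V^*}{q(\pi_k)}\in[0,1].
$$

Call a round *good* if its critic is valid and satisfies (7). This is determined before its runs take place.

*One round.* In a good round, let $\zeta(x)=\min\{\xi(x,\pi_k(x)),2B/n_i\}$, and let $X_k$ be the sum of $\zeta$ over the steps of the first run. Inequality (7) remains true with $\zeta(x)$ in place of $2B/n_i$. Write $\mathbb E_k$ for expectation given the past. Lemma 4 and Wald's identity give

$$
\Delta_k\le2\theta+4\alpha|\mathcal X|+\mathbb E_kX_k=6\theta+\mathbb E_kX_k .
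$$

By the last part of Lemma 4(c), the expected remaining sum of $\zeta$ never exceeds $1$. Expanding the square therefore gives $\mathbb E_kX_k^2\le2\mathbb E_kX_k$.

Let $Y_k=\min\{X_k,1\}$ in good rounds, and $Y_k=0$ otherwise. Since $\min\{z,1\}\ge z-z^2/4$, every good round satisfies

$$
\Delta_k\le6\theta+2\,\mathbb E_kY_k .
\tag{11}
$$

*Summing over rounds.* A type with $m_i=0$ has $\zeta=0$ and can be ignored. For any other type, let $n_i^*$ be the least power of two with $n_i^*\ge1/m_i$. In round $k$ put

$$
\bar n_{k,i}=\max\{n_i^*,2n_i\}.
$$

This size is still locked at the start of the round. By Lemma 4(b), at a step of type $i$,

$$
\zeta\le\min\{m_i,2B/n_i\}\le4B/\bar n_{k,i}.
$$

Hence

$$
Y_k\le4B\sum_i\min\{1,N_{k,i}/\bar n_{k,i}\}.
$$

By (5), for a fixed type, the rounds that share one value of $\bar n_{k,i}$ contribute at most $10\ell^2+1\le11\ell^2$ to the sum of these minima.

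By Lemma 4(a) and Markov's inequality, with high probability every type has

$$
\sum_kN_{k,i}\le e^\ell KJ/m_i\le e^{2\ell}n_i^* .
$$

Since $2n_i\le\sum_kN_{k,i}$, the size $\bar n_{k,i}$ takes at most $4\ell$ values. This is the step at which the episode length and $\eta$ disappear from the bound. We obtain

$$
\sum_kY_k\le2SA\cdot4\ell\cdot4B\cdot11\ell^2=352\,SAB\ell^3 .
$$

By Lemma 5, all rounds are good with high probability. Combining (11) and (3) then gives

$$
\sum_k\Delta_k\le6\theta K+1408\,SAB\ell^3+8\ell\le7\theta K .
$$

*The mixture.* Let $T$ be the number of episodes in the first runs. Apply (3), episode by episode, to $\Delta_k$ times the indicator of a mark. Its conditional mean is $V(\pi_k)-V^*$, so

$$
T\,(V(\pi_\lambda)-V^*)\le2\sum_k\Delta_k+4\ell\le15\theta K .
$$

Applying (3) to the indicator of a mark itself gives $K\le\frac32Tq(\pi_\lambda)+2\ell$, and thus $Tq(\pi_\lambda)\ge K/2$. Therefore $V(\pi_\lambda)-V^*\le30\theta\,q(\pi_\lambda)$. Multiplying by $1+\lambda$ and using (4) completes the proof. ∎

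A search over the multiplier now gives the main result.

**Theorem 2.** There is an absolute constant $c_1$ with the following property. For all $S,A\ge1$, $\gamma,\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1]$, put

$$
K_{\max}=c_1\,\frac{SA}{\varepsilon^2}\,\ln^9\frac{2SA}{\varepsilon\delta}.
$$

There is a learner that, on every system satisfying Assumption 1, has at most $K_{\max}$ failures and plays at most $K_{\max}/\eta$ episodes in expectation. With probability at least $1-\delta$, its output $\hat\pi$ satisfies

$$
C(\hat\pi)\le(1+\varepsilon)\max\{\eta,C^*\},\qquad R(\hat\pi)\ge R(\pi')-\varepsilon\quad\text{for every }\pi'\text{ with }C(\pi')\le\eta .
$$

*Proof.* To *evaluate* a multiplier $\lambda$, run Algorithm 2 on fresh episodes. Then play $\pi_\lambda$ until the numbers $T'$ of new episodes and $F'$ of new failures satisfy $F'+\eta T'\ge\ell/\theta^2$. Put $\hat C=F'/T'$ and $C=C(\pi_\lambda)$.

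By Lemma 1 with $u=\theta$, with high probability $|\hat C-C|\le\theta(C+\hat C+\eta)$, and hence $|\hat C-C|\le3\theta(\hat C+\eta)$. Define

$$
b_\lambda=(1-33\theta)\hat C-33\theta\eta\ \ge-\eta .
$$

Together with (10), this gives, for every policy $\pi'$,

$$
b_\lambda+\lambda\big(U(\pi_\lambda)-30\theta\big)\le C(\pi')+\lambda U(\pi'),
\tag{12}
$$

$$
C(\pi_\lambda)\le\frac{1+3\theta}{1-33\theta}\,(b_\lambda+33\theta\eta)+3\theta\eta .
\tag{13}
$$

Use the grid $\theta\eta(1+\theta)^p$, $p=0,1,\dots$, up to its first point that is at least $\eta/\theta$. Evaluate both endpoints. Let $\pi'$ denote any feasible policy. There are three cases.

- If $b_\lambda>\eta$ at the lower endpoint, output $\pi_\lambda$. By (12), $U(\pi_\lambda)\le U(\pi')+30\theta$. Applying (12) to arbitrary policies also gives $b_\lambda\le C^*+2\theta\eta$.
- Otherwise, if $b_\lambda\le\eta$ at the upper endpoint, output $\pi_\lambda$ for that endpoint. By (12), $U(\pi_\lambda)\le U(\pi')+32\theta$.
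- Otherwise, bisection finds adjacent grid points $\lambda$ and $\lambda'=(1+\theta)\lambda$ with $b_\lambda\le\eta<b_{\lambda'}$. This requires no monotonicity. Output the mixture of $\pi_\lambda$ and $\pi_{\lambda'}$ with weights $w$ and $1-w$, where

$$
w(\eta-b_\lambda)/\lambda=(1-w)(b_{\lambda'}-\eta)/\lambda' .
$$

In the third case, divide (12) by the respective multipliers and average. This gives $U(\hat\pi)\le U(\pi')+30\theta$. Moreover,

$$
wb_\lambda+(1-w)b_{\lambda'}=\eta+\theta w(\eta-b_\lambda)\le(1+2\theta)\eta .
$$

In every case Lemma 3 yields $R(\hat\pi)\ge R(\pi')-40\theta$. Since (13) is affine, it passes to mixtures. Using $\theta\le1/200$, we get

$$
C(\hat\pi)\le\Big[\frac{(1+3\theta)(1+35\theta)}{1-33\theta}+3\theta\Big]\max\{\eta,C^*\}\le(1+100\theta)\max\{\eta,C^*\}.
$$

At most $\ell$ multipliers are evaluated. Each evaluation has at most $2K+\ell/\theta^2+1$ failures, and at most $1/\eta$ times that many episodes in expectation. Since $K=O(SA\ell^8/\theta^2)$, this completes the proof. ∎

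For $\eta=1$ the constraint is void. Theorem 2 then gives an $\varepsilon$-optimal policy in $K_{\max}$ expected episodes for every $\varepsilon\in(0,1)$, with no $S^2A$ term and no dependence on $\gamma$ or the episode length.

A known margin gives exact feasibility.

**Corollary 1.** Suppose Assumption 1 holds and some policy has $C\le(1-\kappa)\eta$ for a known $\kappa\in(0,1]$. Then a policy with $C\le\eta$ and return within $2\varepsilon$ of the optimum of (2) can be learned, with probability $1-\delta$, with $O(SA(\varepsilon\kappa)^{-2}\ln^9(2SA/(\varepsilon\kappa\delta)))$ failures.

*Proof.* Apply Theorem 2 with accuracy $\varepsilon\kappa$ and threshold $\eta/(1+\varepsilon\kappa)$. Any feasible policy, mixed with weight $\varepsilon$ on the safer policy, meets this threshold and loses at most $\varepsilon$ in return. ∎

## 4 Lower bounds

### 4.1 Failures and episodes

The lower bound uses the standard averaging argument for bandits [22].

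**Theorem 3.** Let $A\ge2$, $\eta\le1/2$ and $\varepsilon\le1/10$. Suppose that, on every feasible system satisfying Assumption 1, a learner outputs a policy with $C\le(1+\varepsilon)\eta$ with probability at least $3/4$. Then on some such system its expected number of episodes is at least $c_2SA/(\eta\varepsilon^2)$, and its expected number of failures is at least $c_2SA/\varepsilon^2$. Here $c_2=1/204800$.

*Proof.* Let $d_0$ be uniform, let all rewards be zero, and let every episode last one step. In each state $s$, one action $a_s$ fails with probability $\eta$. The others fail with probability $\eta'=(1+10\varepsilon)\eta$.

Let $T_0$ be the largest expected number of episodes over all choices of $(a_s)$. If $T_0=\infty$ the bound on episodes is trivial. Otherwise, stop the learner after $T=\lfloor8T_0\rfloor$ episodes. By Markov's inequality it still succeeds with probability at least $5/8$. Success requires $S^{-1}\sum_s\hat\pi(a_s\mid s)\ge9/10$. Hence this average has expectation at least $9/16$.

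Now choose the $a_s$ independently and uniformly. Fix $s$ and the choices at the other states. Let $\mathbb E_0$ refer to the system in which all actions at $s$ fail with probability $\eta'$, and let $N(s,a)$ count the uses of $(s,a)$. The Kullback–Leibler divergence from this system to the one with $a_s=a$ is

$$
\mathbb E_0N(s,a)\,\mathrm{kl}(\eta',\eta)\le200\,\eta\varepsilon^2\,\mathbb E_0N(s,a),
$$

and $\sum_a\mathbb E_0N(s,a)\le T/S$. The inequalities of Pinsker and Jensen give

$$
\mathbb E\,\hat\pi(a_s\mid s)\le\frac1A+\sqrt{\frac{100\,\eta\varepsilon^2T}{SA}} .
$$

The square root must therefore be at least $1/16$, which gives $T_0\ge c_2SA/(\eta\varepsilon^2)$. Every episode fails with conditional probability at least $\eta$, so the bound on failures follows. ∎

### 4.2 Transitions and termination

The following example is in the spirit of the impossibility results for temporal logic objectives [23]. Let $\eta,\varepsilon,\delta\le1/4$, and allow the learner to abandon episodes.

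At the initial state, action 1 stops with zero reward. Action 2 earns reward $1$ and enters a state that earns reward $1$ at every step and is left with probability $p$ per step. In one system the exit leads to $\mathsf{goal}$, and in another it leads to $\mathsf{fail}$.

A correct output chooses action 2 with probability at least $3/4$ in the first system and at most $5/16$ in the second. The two systems produce identical data until the first exit. Hence a correct learner needs $\Omega(1/p)$ transitions, and no bound on transitions in terms of $S,A,\gamma,\eta,\varepsilon,\delta$ exists.

For $p=0$, Assumption 1 is violated, and a correct output again chooses action 2 with probability at least $3/4$. If a learner halts almost surely on this system, its output law on the failing system converges to the same law as $p\to0$. It is therefore wrong for small $p$. So without Assumption 1, no learner that halts almost surely has the guarantee of Theorem 2.

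## 5 Conclusion

For finite systems whose episodes end with probability one, the minimax number of training failures for problem (2) is $SA/\varepsilon^2$ up to logarithms of $S$, $A$, $1/\varepsilon$ and $1/\delta$, in the parameter range of Theorem 3. A smaller risk level requires more episodes, and a longer episode requires more transitions. Neither increases the bound on failures. The reason is that a single price controls both the residual of a valid critic and the cost of sampling a pair.

The result has limits. The constants and the power of the logarithm are far from practical, we do not bound the computation time, and we report no experiments. A hard deadline is covered only by including the time in the state. A practical algorithm with the same guarantee, and an extension to continuous state spaces, are left for future work.

## Appendix A Reuse of an ensemble of batches

This appendix proves Lemma 2, and its notation is local. A chain of predictors learns the differences between consecutive batches. The answers reveal information about a batch only through rare events, and we show that there are no such events at the last batch.

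**The procedure.** Let $\hat\mu_j$ be the counting measure of batch $j$, with $\hat\mu_0=0$. Put $\tau=500\ell\sqrt v$ and $\Gamma=\{\pm2^{-1},\dots,\pm2^{-\ell}\}$. The procedure keeps sets $E_0,\dots,E_\ell$ and predictors numbered $0,\dots,\ell-1$, all initially empty. A predictor is a list of signed sets $(\sigma_1,O_1),\dots,(\sigma_k,O_k)$, and it defines

$$
W(y,u)=\frac1{2\ell D}\prod_{r\le k}\big(1+u\sigma_r\mathbf 1_{O_r}(y)\big),\qquad \mathrm{pred}(F)=\sum_{y\in F}\sum_{u\in\Gamma}u\,W(y,u).
$$

A query $F$ is processed as follows.

1. For each $j$, if $\hat\mu_j(F\setminus E_j)>8v$, replace $E_j$ by $E_j\cup F$. Call this an *exclusion*. Then put $z_j=\hat\mu_j(F\setminus E_j)\in[0,8v]$.
2. For each $j<\ell$, while $|z_{j+1}-z_j-\mathrm{pred}_j(F)|>\tau$, append $(\sigma,F)$ to predictor $j$. Here $\sigma$ is the sign of that difference.
3. Answer $\sum_j\mathrm{pred}_j(F)$.

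By telescoping,

$$
|\mathrm{ans}(F)-z_\ell|\le\ell\tau .
\tag{A1}
$$

An empty predictor predicts $0$, so the answers are $0$ until a queried set contains a sample.

**Deterministic bounds.** Fix predictor $j$ and its first $k$ entries, where $1\le k\le vD+1$. The sum $\Phi=\sum_{y,u}W(y,u)$ is positive and starts at $1$. Appending $(\sigma,F)$ changes it by $\sigma\,\mathrm{pred}(F)$. With superscript $r$ denoting the time of entry $r$,

$$
\Xi:=\sum_{r\le k}\sigma_r(z_{j+1}^r-z_j^r)\ \ge\ k\tau+\Phi-1\ \ge\ k\tau/2 .
\tag{A2}
$$

Since $\Xi\le8vk$, we have $\Phi\le1+8vk$. So every product in the definition of $W$ is at most $2\ell D(1+8vk)\le e^\ell$.

Put $h(y)=\sum_{r\le k}\sigma_r\mathbf 1_{O_r}(y)$ and $w(y)=\sum_{r\le k}\mathbf 1_{O_r}(y)$. From $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $|h|\le uw+\ell/u$ for every positive $u\in\Gamma$. If $w>4\ell$, choose the largest $u\le\sqrt{\ell/w}$ in $\Gamma$. Otherwise use $|h|\le w$. In both cases

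$$
h(y)^2\le9\ell\,w(y).
\tag{A3}
$$

This holds for every prefix of the list.

Define $h^+$ and $w^+$ in the same way with $O_r\setminus E_{j+1}^r$ in place of $O_r$, and define $h^-$ and $w^-$ with $O_r\setminus E_j^r$. The excluded sets only grow, so at each $y$ these are the values of $h$ and $w$ for some prefix. Hence (A3) holds for them too. Also $\hat\mu_{j+1}w^+=\sum_rz_{j+1}^r\le8vk$, and likewise $\hat\mu_jw^-\le8vk$. Thus

$$
\Xi=\hat\mu_{j+1}h^+-\hat\mu_jh^-,\qquad \hat\mu_{j+1}(h^+)^2\le72\ell vk,\qquad \hat\mu_j(h^-)^2\le72\ell vk .
\tag{A4}
$$

Every point with $w^+(y)>0$ has $\hat\mu_{j+1}(y)\le8v$, and similarly for $w^-$ and $\hat\mu_j$. The Cauchy–Schwarz inequality gives $\Xi\le48v\sqrt{D\ell k}$. With (A2), this yields $k\le vD$. So no list reaches length $vD+1$, and the procedure halts.

**Concentration for one batch.** The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. By Markov's inequality, for fixed $f$ and $u,\phi>0$, with probability at least $1-2e^{-\phi}$,

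$$
|(\hat\mu_j-\mu)f|\le\frac u2(\hat\mu_j+\mu)f^2+\frac\phi u .
\tag{A5}
$$

After query $t$, let $e_j$ be the number of exclusions in batch $j$, and let $k_j$ be the length of predictor $j$, with $k_\ell=0$. For $1\le j\le\ell$, the *record* of batch $j$ lists its exclusions and the signed entries of predictors $j-1$ and $j$, each tagged with its query number. It is a word of length

$$
b_j=e_j+k_{j-1}+k_j
$$

over an alphabet of $5Q$ symbols.

Condition on the other batches and on the outside random variables. Batch $j$ affects the procedure only through its record. Hence $t$ and the record determine all queries, lists and excluded sets up to query $t$.

Put $\phi_j=\ell(b_j+1)$. For each $t$ and each possible record, apply (A5) with $\phi=\phi_j$ to the following functions:

- $\mathbf 1_{E_j}$, with $u=1$;
- $h^+$ of predictor $j-1$ and $h^-$ of predictor $j$, with $u=\sqrt{2\phi_j/(81\ell vk)}$, whenever the corresponding list has length $k\ge1$;
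- $\mathbf 1_{F_t}$, with $u=\sqrt{2\phi_j/(9v)}$.

Over all batches, the total exceptional probability is at most

$$
8\ell Q\sum_{b\ge0}(5Q)^be^{-\ell(b+1)}\le16\ell Qe^{-\ell}.
$$

Work outside this event, and fix $t$ with $\mu(F_1),\dots,\mu(F_t)\le v$.

**The records shrink along the chain.** We have $\hat\mu_j(E_j)\ge8ve_j$ and $\mu(E_j)\le ve_j$. By (A5), $\hat\mu_j(E_j)\le3\mu(E_j)+2\phi_j$. Since $v\ge100\ell$,

$$
\mu(E_j)\le ve_j\le\phi_j,\qquad e_j\le\frac{b_j+1}{100}.
\tag{A6}
$$

Now take $1\le j<\ell$ with $k=k_j\ge1$. By (A3), $\mu(h^\pm)^2\le9\ell vk$. Hence (A4) and (A5) give

$$
|(\hat\mu_j-\mu)h^-|\le13\sqrt{\ell vk\,\phi_j},\qquad |(\hat\mu_{j+1}-\mu)h^+|\le13\sqrt{\ell vk\,\phi_{j+1}} .
$$

The functions $h^+$ and $h^-$ agree outside $E_j\cup E_{j+1}$. By (A6) and the Cauchy–Schwarz inequality,

$$
|\mu(h^+-h^-)|\le6\sqrt{\ell vk(\phi_j+\phi_{j+1})}.
$$

Adding these bounds and using (A2) gives $k\tau/2\le25\sqrt{\ell vk(\phi_j+\phi_{j+1})}$. That is,

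$$
k_j\le\frac{b_j+b_{j+1}+2}{100},
\tag{A7}
$$

which is also trivially true when $k_j=0$.

Set $b_0=b_{\ell+1}=0$. From (A6), (A7) and $k_0\le vD$,

$$
b_j\le vD\,\mathbf 1\{j=1\}+\frac{b_{j-1}+3b_j+b_{j+1}+5}{100},\qquad 1\le j\le\ell .
$$

Multiply by $2^j$ and sum over $j$. Since $4vD\le2^\ell$,

$$
0.945\sum_j2^jb_j\le2vD+0.1\cdot2^\ell\le0.6\cdot2^\ell .
$$

Therefore $b_\ell=0$. In particular $E_\ell$ is empty, so $z_\ell=\hat\mu_\ell(F_t)\le8v$, and $\phi_\ell=\ell$. Inequality (A5) for $\mathbf 1_{F_t}$ gives $|z_\ell-\mu(F_t)|\le\sqrt{18\ell v}\le\tau$. By (A1), the error of the answer is at most $(\ell+1)\tau\le\Lambda\sqrt v$. This completes the proof. ∎
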